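# Tightening the Stopping Tolerance in Sequential Sampling for Stochastic Programming

Claude

*Autonomous unpublished manuscript*

The sequential procedure of Bayraksan and Morton stops when an estimated optimality gap is at most $h'$ sample standard deviations, and reports that the true gap is at most $h$ of them. We ask what happens to the coverage of this report when $h'$ is tightened. We consider $d$-dimensional problems with a unique, interior, nondegenerate optimum, assessed with $m$ replications, with candidates from sample average approximation and regularly growing sample sizes $n_k$. We take the large-sample limit with negligible additive tolerances and then let $h'/h\to0$. Under periodic resampling, coverage tends to one if and only if $n_k$ grows faster than $k^{2/(dm)}$, and with the standard $\log^2k$ growth it tends to zero. Without resampling, $\log^2 k$ growth gives the limit $0$, $1/2$, or $1$ according as $dm$ is one, two, or at least three. For smooth, strongly convex problems whose gradients have bounded densities, the collapse under resampling also occurs at fixed $h$. Finally, a sharp dimension-free inequality gives sample sizes that restore asymptotic coverage on these problems for every $h'/h$ and every resampling frequency.

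*Subject classifications:* programming: stochastic; simulation: statistical analysis; probability: diffusion.

## 1. Introduction

A Monte Carlo method for stochastic programming needs a rule for deciding that its current solution is good enough. In the procedure of Bayraksan and Morton (2011), iteration $k$ uses $n_k$ observations to compute an estimate $G_k$ of a candidate's optimality gap and a sample standard deviation $s_k$. The procedure stops at the first iteration $T$ with $G_T\le h's_T+\epsilon'$ and reports the confidence interval (CI) $[0,hs_T+\epsilon]$, where $h>h'$. The sample is augmented between iterations and is replaced every $k_f$ iterations. For light-tailed problems, Bayraksan and Morton show that $n_k$ of order $(h-h')^{-2}\log^2k$ gives the desired coverage as $h\downarrow h'$, with $h'$, $\epsilon$, and $\epsilon'$ fixed.

A user who wants a better solution will lower $h'$. Doing so widens the margin between the stopping test and the reported bound, so it appears safe. We ask whether it is. The question concerns the way the procedure is run in practice. The ratio $\eta=h'/(h-h')$ lies between $0.03$ and $0.16$ in the original experiments, whereas the existing guarantee sends $\eta$ to infinity.

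Lowering $h'$ can destroy coverage, for the following reason. Near a quadratic optimum, $G_k$ is quadratic and $s_k$ is linear in the distance between the candidate and the solutions of the assessment problems. The procedure therefore stops when that distance is of order $h'$, and it reports a width of order $hh'$. The true gap is of order $1/n_T$. The CI is thus wrong if the solutions happen to agree while $n_k$ is still much smaller than $1/(hh')$.

We determine when this happens. Let $d$ be the dimension, $m$ the number of replications, and $D=dm$. Suppose $n_k$ grows like $k^{\gamma+o(1)}$, so that $\gamma=0$ for the standard schedule. Table 1 summarizes Theorems 2 and 3.

**Table 1.** Limit of the large-sample coverage as $\eta\downarrow0$, under assumptions A1–A3 with standard candidates (§§2–3).

| | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| Resampling ($k_f<\infty$) | 0 if $\gamma<2$; 1 if $\gamma>2$ | 0 if $\gamma<1$; 1 if $\gamma>1$ | 0 if $\gamma<2/D$; 1 if $\gamma>2/D$ |
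| Augmentation ($k_f=\infty$) | 0 if $\gamma<2$; 1 if $\gamma>2$ | $\min\{1,(1+\gamma)/2\}$ | 1 |

With resampling, polynomial growth is needed even when the costs are bounded, and the exponent is set by the dimension rather than by moments. We also give a remedy. For candidates at distance of order $n^{-1/2}$ from the optimum, we find the exact worst-case limiting tail of the studentized gap estimator. It decays like $z^{-m}$, and using it in place of the normal tail gives a guarantee that holds for every $\eta$.

The gap estimators originate in Mak et al. (1999) and Bayraksan and Morton (2006), and the choice of sample sizes by summing tail bounds goes back to Morton (1998). Park et al. (2021) extend the guarantee as $h\downarrow h'$ to antithetic and Latin hypercube sampling. Bayraksan and Pierre-Louis (2012) and Pasupathy and Song (2021) study the different, fixed-width, type of rule. Undercoverage caused by a suboptimal candidate that coincides with the sampled solution is described by Bayraksan and Morton (2006) and Lam and Qian (2018). The failure studied here needs no exact coincidence. To our knowledge, neither the limit $h'\downarrow0$ nor the effect of $k_f$ on coverage has been analyzed.

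Classical theory for shrinking tolerances requires a consistent variance estimator (Chow and Robbins 1965, Glynn and Whitt 1992). Dong and Glynn (2019a, b) allow a scale estimator with a random limit. From their work on sectioning we take the idea that a rule driven by disagreement among replications behaves like a Bessel process, whose dimension decides whether it stops early. Blanchet et al. (2026) give a general theory for random scales under a condition that excludes early stopping. Our subject is the coverage when early stopping is not excluded. The Brownian facts that we use are classical (Dvoretzky and Erdős 1951, Spitzer 1958).

Section 2 defines the problem class, and §3 states the procedure and derives its Gaussian limit. Section 4 analyzes resampling (§4.1), augmentation (§4.2), and the procedure at fixed $h$ (§4.3). Section 5 gives the remedy, §6 treats an example, and §7 concludes.

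## 2. Framework

Consider
$$z^*=\min_{x\in X}F(x),\qquad F(x)=Ef(x,\xi),\tag{SP}$$
where $X\subset\mathbb R^d$ is compact and $F$ is finite. We assume the following.

**A1.** $F$ has a unique minimizer $x^*$, which is interior to $X$, and $F(x)=z^*+\frac12(x-x^*)^\top H(x-x^*)+o(|x-x^*|^2)$ with $H$ positive definite.

**A2.** $|f(x,\xi)-f(y,\xi)|\le\Lambda(\xi)|x-y|$ on $X$, where $E\Lambda(\xi)^2<\infty$. With probability one (w.p.1), $f(\cdot,\xi)$ is differentiable at $x^*$, and its gradient $g(\xi)$ has a positive definite covariance matrix $\Sigma$.

These assumptions allow nonsmooth costs, such as the newsvendor's, when the randomness smooths their expectation. They exclude linear programs with finitely many scenarios.

Given $b$ independent and identically distributed (i.i.d.) copies of $\xi$, let $\bar f_b$ and $\bar g_b$ be the sample averages of $f$ and $g$. Let $x_b^*$ be a measurable minimizer of $\bar f_b$ over $X$. Under A1–A2, $Eg(\xi)=0$, $x_b^*$ is consistent, and
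$$\sqrt b\,(x_b^*-x^*)=-H^{-1}\sqrt b\,\bar g_b+o_P(1).\tag1$$
Moreover, for every random sequence $y_b=O_P(1)$,
$$b\big[\bar f_b(x^*+y_b/\sqrt b)-\bar f_b(x^*)\big]=\tfrac12y_b^\top Hy_b+\sqrt b\,y_b^\top\bar g_b+o_P(1).\tag2$$
See van der Vaart (1998, Theorem 5.23 and Lemma 19.31). We write $\Omega=H^{-1}\Sigma H^{-1}$.

## 3. The Procedure and Its Gaussian Limit

Let $\Delta=h-h'$ and $\eta=h'/\Delta$. A *schedule* is a positive nondecreasing sequence $t_k\to\infty$. It determines the sample sizes $n_k=m\lceil t_k/(m\Delta^2)\rceil$, and we assume $n_1\ge2m$.

**Sequential Sampling Procedure**

*Input:* $h>h'$, $\epsilon\ge\epsilon'\ge0$, a schedule, $m\ge1$, $k_f\in\{1,2,\dots,\infty\}$, and candidates $\hat x_k\in X$ that are independent of the assessment samples.

1. At iteration $k$, each of $m$ independent replications holds $n_k/m$ i.i.d. observations. If $k_f$ divides $k$, all are drawn afresh. Otherwise each replication keeps its observations and adds new ones.
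2. Replication $i$ solves its sampling problem for $x^*_{k,i}$. It computes the sample mean $G_{k,i}$ and sample variance $s_{k,i}^2$ of $f(\hat x_k,\xi)-f(x^*_{k,i},\xi)$. Set $G_k=\frac1m\sum_iG_{k,i}$ and $s_k^2=\frac1m\sum_is_{k,i}^2$.
3. Stop at $T=\inf\{k:G_k\le h's_k+\epsilon'\}$.

*Output:* $\hat x_T$ and the CI $[0,hs_T+\epsilon]$ for $\mu_T$, where $\mu_k=F(\hat x_k)-z^*$.

The cases $m=1$ and $m=2$ are the single replication procedure (SRP) and the averaged two-replication procedure (A2RP). Note that an observation stays in its replication when the sample is augmented.

We call the candidates *standard* if $\hat x_k$ solves the sampling problem on the first $\kappa n_k$ observations of a separate stream, for a fixed integer $\kappa\ge1$. Bayraksan and Morton (2011) use $\kappa=2$. Their schedule for light tails is
$$t_k=c_p+2p\ln^2k,\tag3$$
with constants $p,c_p>0$. Under weaker moment conditions they replace $\ln^2k$ by a power of $k$. Both choices satisfy the following assumption.

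**A3.** $t_{k+1}/t_k=1+O(1/k)$ and $\ln t_k/\ln k\to\gamma\in[0,\infty)$.

To describe the limit, let $W_0$ and $W_{i,j}$ be independent Brownian motions in $\mathbb R^d$ with covariance $\Omega$. Let $(U_k)$ be a tight sequence of random vectors, independent of the $W_{i,j}$. Put
$$Z_{k,i}=\sqrt{m/t_k}\;W_{i,\lfloor k/k_f\rfloor}(t_k),\qquad V_k=(U_k-Z_{k,1},\dots,U_k-Z_{k,m})\in\mathbb R^D,$$
and define
$$Q(v)=\frac1{2m}\sum_{i=1}^mv_i^\top Hv_i,\qquad\sigma(v)^2=\frac1m\sum_{i=1}^mv_i^\top\Sigma v_i,\qquad\mu(u)=\tfrac12u^\top Hu.$$
With $r_k=\eta\sqrt{t_k}$, the limiting events of stopping and covering are
$$\mathcal S_k=\{Q(V_k)\le r_k\sigma(V_k)\},\qquad\mathcal C_k=\{\mu(U_k)\le(1+\eta)\sqrt{t_k}\,\sigma(V_k)\}.$$
Let $\tau$ be the first $k$ for which $\mathcal S_k$ occurs, and let $\pi(\eta)=P(\mathcal C_\tau)$. Because $(V_k)$ is tight and $r_k\to\infty$, we have $P(\mathcal S_k)\to1$. Hence $\tau$ is finite w.p.1.

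**Theorem 1.** *Assume A1–A2. Fix $\eta>0$ and let $\Delta\downarrow0$ with $\epsilon=o(\Delta^2)$. Suppose the finite-dimensional distributions of $(\sqrt{n_k}(\hat x_k-x^*))_{k\ge1}$ converge to those of $(U_k)$. Then*
$$P(T<\infty,\ \mu_T\le hs_T+\epsilon)\to\pi(\eta).$$
*Standard candidates satisfy the hypothesis with $U_k=W_0(t_k)/\sqrt{\kappa t_k}$.*

**Proof.** Put $U_k^\Delta=\sqrt{n_k}(\hat x_k-x^*)$, $Z^\Delta_{k,i}=\sqrt{n_k}(x^*_{k,i}-x^*)$, and $V^\Delta_{k,i}=U_k^\Delta-Z^\Delta_{k,i}$. By (1) and the central limit theorem, any finite collection of the $U_k^\Delta$ and $Z^\Delta_{k,i}$ converges jointly to the corresponding $U_k$ and $Z_{k,i}$. The same argument proves the claim about standard candidates.

Applying (2) at $\hat x_k$ and at $x^*_{k,i}$ gives $n_kG_k=Q(V_k^\Delta)+o_P(1)$. By A1, $n_k\mu_k=\mu(U_k^\Delta)+o_P(1)$.

For the variance, let
$$R_\delta(\xi)=\sup_{0<|y|\le\delta}\frac{|f(x^*+y,\xi)-f(x^*,\xi)-g(\xi)^\top y|}{|y|}\le2\Lambda(\xi).$$
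By dominated convergence, $ER_\delta^2\to0$ as $\delta\downarrow0$. With probability tending to one, $\hat x_k$ and $x_{k,i}^*$ are within $\delta$ of $x^*$. In that case $\sqrt{n_k}[f(\hat x_k,\xi)-f(x^*_{k,i},\xi)]$ differs from $g(\xi)^\top V^\Delta_{k,i}$ by at most $(|U_k^\Delta|+|Z^\Delta_{k,i}|)R_\delta(\xi)$. The sample standard deviation is a seminorm, so the law of large numbers gives $\sqrt{n_k}\,s_k=\sigma(V_k^\Delta)+o_P(1)$.

Multiply the stopping and coverage inequalities by $n_k$. We have $h'\sqrt{n_k}\to r_k$, $h\sqrt{n_k}\to(1+\eta)\sqrt{t_k}$, and $n_k\epsilon\to0$. Given $U_k$, the vector $V_k$ has a density, so equality in the definition of $\mathcal S_k$ or $\mathcal C_k$ has probability zero. Thus, for each $K$,
$$P(T\le K)\to P(\tau\le K),\qquad P(T\le K,\ \mu_T\le hs_T+\epsilon)\to P(\tau\le K,\ \mathcal C_\tau).$$
Letting $K\to\infty$ completes the proof. □

## 4. Coverage Under a Tight Tolerance

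Throughout this section the candidates are standard. In §§4.1–4.2 we assume A1–A3 and $\eta\le1$. The letters $c,C$ denote positive constants that may change from line to line but do not depend on $\eta$ or $k$.

The functions $Q$ and $\sigma^2$ are both comparable to $|v|^2$. Hence there are constants $c_0\le C_0$ such that
$$\{|V_k|\le c_0r_k\}\subset\mathcal S_k\subset\{|V_k|\le C_0r_k\},\tag4$$
$$\{|U_k|^2\le c_0\sqrt{t_k}|V_k|\}\subset\mathcal C_k\subset\{|U_k|^2\le C_0\sqrt{t_k}|V_k|\}.\tag5$$
We also use the fact that A3 implies $t_{2k}\le Ct_k$.

**Lemma 1.** *For every $k_f$,*

(i) $P(\mathcal S_k)\le Cr_k^D$;

(ii) $P(\mathcal S_k\cap\mathcal C_k)\le Cr_k^D(\eta t_k)^{d/2}$;

(iii) $P(\mathcal C_k^c)\le Ct_k^{-D/2}$.

*If $k_f<\infty$, then for each $\beta\in(0,1)$ there is $c_\beta>0$ such that*

(iv) $P(\tau\le K)\ge(1-\beta)\big(1-e^{-c_\beta Kr_K^D}\big)$ *whenever $K\ge2k_f$ and $r_K\le1$.*

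**Proof.** The pair $(U_k,V_k)$ has a nondegenerate normal law that does not depend on $k$. Its density at $(u,v)$ is at most $Ce^{-c|u|^2}$. Part (i) follows from (4). On $\mathcal S_k\cap\mathcal C_k$ we also have $|U_k|^2\le C_0^2\eta t_k$, which gives (ii). On $\mathcal C_k^c$ we have $|V_k|<|U_k|^2/(c_0\sqrt{t_k})$, and integrating first over $v$ gives (iii).

For (iv), let $I$ be the set of multiples of $k_f$ in $[K/2,K]$, so that $|I|\ge K/(4k_f)$. Given $W_0$, the events $\mathcal S_k$, $k\in I$, are independent. By (4) and $cr_K\le r_k\le1$, each has conditional probability at least $cr_K^De^{-C|U_k|^2}$. Let $\bar U$ be the average of $|U_k|^2$ over $I$. By Jensen's inequality,
$$P(\tau>K\mid W_0)\le\exp\big(-cKr_K^De^{-C\bar U}\big).$$
By Markov's inequality, $\bar U\le E|U_1|^2/\beta$ with probability at least $1-\beta$. □

### 4.1. Periodic Resampling

**Theorem 2.** *Assume A1–A3, standard candidates, and $k_f<\infty$. Then $\pi(\eta)\to1$ as $\eta\downarrow0$ if and only if $t_k/k^{2/D}\to\infty$. If $t_k/k^{2/D}\to0$, then $\pi(\eta)\to0$.*

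**Proof.** Put $\rho_k=\sqrt{t_k}/k^{1/D}$, and let $K$ be the least $k$ with $kr_k^D\ge1$. As $\eta\downarrow0$, we have $K\to\infty$ and, by A3, $Kr_K^D\to1$. Consequently $r_K\to0$ and $\eta t_K\sim\rho_K$.

Fix an integer $M$. Because $r_{MK}\to0$, parts (i) and (iv) of Lemma 1 give
$$\limsup_{\eta\downarrow0}P(\tau\le K/M)\le C/M,\qquad\limsup_{\eta\downarrow0}P(\tau>MK)\le\beta+e^{-c_\beta M}.$$
We can make both bounds arbitrarily small by choosing $\beta$ and then $M$. For $K/M<k\le MK$, the ratio $t_k/t_K$ lies between positive constants that depend on $M$. Summing (ii) and (iii) over this range gives
$$P(K/M<\tau\le MK,\ \mathcal C_\tau)\le C_M\rho_K^{d/2},\qquad P(K/M<\tau\le MK,\ \mathcal C_\tau^c)\le C_M\rho_K^{-D}.$$
Thus $\pi(\eta)\to0$ if $\rho_k\to0$, and $\pi(\eta)\to1$ if $\rho_k\to\infty$.

For necessity, suppose $\rho_K\le\bar\rho$ for infinitely many integers $K$. Fix $\delta\in(0,1)$, and for each such $K$ take $\eta=\delta K^{-1/D}t_K^{-1/2}$. These values of $\eta$ tend to zero, and they satisfy $Kr_K^D=\delta^D$ and $\eta t_K\le\delta\bar\rho$. Part (iv), with $\beta=1/2$, and part (ii) give
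$$1-\pi(\eta)\ge P(\tau\le K)-P(\tau\le K,\ \mathcal C_\tau)\ge c\delta^D-C\delta^D(\delta\bar\rho)^{d/2}.$$
For small $\delta$, the right-hand side is a positive constant. □

Under schedule (3), the limit is therefore zero for every $d$, every $m$, and every finite $k_f$.

### 4.2. Pure Augmentation

When $k_f=\infty$, we have $V_k=B(t_k)/\sqrt{t_k}$, where
$$B(t)=\big(W_0(t)/\sqrt\kappa-\sqrt m\,W_{i,0}(t)\big)_{i\le m}$$
is a nondegenerate Brownian motion in $\mathbb R^D$. By (4), the procedure stops when $|B(t_k)|$ falls below a threshold of order $\eta t_k$. The next lemma shows that coverage is decided by the distance of $B$ from the origin at that moment.

**Lemma 2.** *Let $k_f=\infty$. Suppose that, as $\eta\downarrow0$, the law of $|B(t_\tau)|$ on $[0,\infty]$ converges to the law with mass $\theta$ at $\infty$ and mass $1-\theta$ at $0$. Then $\pi(\eta)\to\theta$.*

**Proof.** By (5), it suffices to show that $|U_\tau|$ and $1/|U_\tau|$ are tight as $\eta\downarrow0$. Gaussian regression gives $W_0/\sqrt\kappa=\Gamma B+W'$, where $\Gamma$ is a matrix and $W'$ is a nondegenerate Brownian motion independent of $B$. Since $\tau$ is a function of $B$,
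$$U_\tau=\Gamma V_\tau+W'(t_\tau)/\sqrt{t_\tau},$$
and the last term has a fixed nondegenerate normal law and is independent of $B$. Hence $P(|U_\tau|\le\delta)\le C\delta^d$.

It remains to show that $V_\tau$ is tight. Let $k_M$ be the first $k$ with $r_k\ge M$. By (4), $|V_\tau|\le C_0M$ if $\tau<k_M$, and $\tau>k_M$ implies $|V_{k_M}|>c_0M$. Therefore $P(|V_\tau|>C_0M)\le P(|V_{k_M}|>c_0M)$, which is small for large $M$. □

For $D=2$ we need a version of Spitzer's (1958) hitting estimate.

**Lemma 3.** *Let $B$ be a nondegenerate planar Brownian motion and let $\lambda>0$. Suppose that, as $\eta\downarrow0$, $t'=\eta^{-y_1+o(1)}$ and $t''=\eta^{-y_2+o(1)}$, where $0\le y_1<y_2<2$. Then*
$$P\big(|B(t)|>\lambda\eta t\text{ for all }t\in[t',t'']\big)\to\frac{2-y_2}{2-y_1}.$$

**Proof.** The limit does not involve $\lambda$, so we may assume that $B$ is standard. Then $\hat B(u)=uB(t''/u)/\sqrt{t''}$ is also a standard Brownian motion. The event says that $\hat B$ avoids the disc of radius $a=\lambda\eta\sqrt{t''}$ during $[1,R^2]$, where $R=\sqrt{t''/t'}$.

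Fix $\delta\in(0,1)$. With probability tending to one, $a<|\hat B(1)|<R^{1-\delta}$, and during $[1,R^2]$ the path reaches radius $R^{1-\delta}$ but not radius $R^{1+\delta}$. Because $\ln|x|$ is harmonic, the conditional probability of reaching radius $R^{1\pm\delta}$ before radius $a$ is
$$\frac{\ln(|\hat B(1)|/a)}{\ln(R^{1\pm\delta}/a)}\to\frac{2-y_2}{2-y_2+(1\pm\delta)(y_2-y_1)}.$$
These two limits bound the probability in question, and we let $\delta\downarrow0$. □

**Theorem 3.** *Assume A1–A3, standard candidates, and $k_f=\infty$. Let $\eta\downarrow0$.*

(a) *If $D\ge3$, then $\pi(\eta)\to1$.*

(b) *If $D=2$, then $\ln t_\tau/\ln(1/\eta)$ converges in distribution to the uniform law on $(2\gamma/(1+\gamma),\,2)$, and $\pi(\eta)\to\min\{1,(1+\gamma)/2\}$.*

(c) *If $D=1$, then $\pi(\eta)\to0$ when $\gamma<2$, and $\pi(\eta)\to1$ when $\gamma>2$.*

**Proof.** (a) By Lemma 1(i), $\tau\to\infty$ in probability. For $D\ge3$, $|B(t)|\to\infty$ w.p.1. Lemma 2 applies with $\theta=1$.

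(b) Put $y_0=2\gamma/(1+\gamma)$. We first show that before time $\eta^{-y_0}$ the iterations are too sparse to detect an agreement, and that afterward they track $B$ closely.

If $0<y<y_0$, Lemma 1(i) gives
$$P(t_\tau\le\eta^{-y})\le C\eta^2\sum_{k:\,t_k\le\eta^{-y}}t_k\le\eta^{2-y-y/\gamma+o(1)}\to0.\tag6$$

If $y>y_0$, let $\mathcal M_y$ be the event that
$$\sup_{t_k\le t\le t_{k+1}}|B(t)-B(t_k)|\le c_0\eta t_k/4\quad\text{for all }k\text{ with }t_k\ge\eta^{-y}.$$
Since $t_{k+1}-t_k\le Ct_k/k$, the reflection principle bounds the probability of a violation at $k$ by $C\exp(-c\eta^2kt_k)$. For the indices in question,
$$\eta^2kt_k\ge kt_k^{1-2/y}=k^{1+\gamma-2\gamma/y+o(1)},$$
and the exponent is positive. The smallest such index tends to infinity, so $P(\mathcal M_y)\to1$.

Now fix $y\in(y_0,2)$, and take $y_1\in(y_0,y)$. Suppose $\mathcal M_{y_1}$ occurs and $|B(t)|\le c_0\eta t/2$ for some $t\in[2\eta^{-y_1},\eta^{-y}]$. Choose $k$ with $t_k\le t<t_{k+1}$. For small $\eta$ we have $t_{k+1}\le\frac32t_k$, so $|B(t_k)|\le c_0\eta t_k$ and $\tau\le k$. Lemma 3 therefore gives
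$$\limsup_{\eta\downarrow0}P(t_\tau>\eta^{-y})\le\frac{2-y}{2-y_1}.$$
For the reverse inequality, take $t'=\eta^{-y_1}$ with $0<y_1<y_0$ if $y_0>0$, and take $t'=t_1$ and $y_1=0$ otherwise. By (6), $P(t_\tau\ge t')\to1$. If also $|B(t)|>C_0\eta t$ throughout $[t',\eta^{-y}]$, then $t_\tau>\eta^{-y}$. Applying Lemma 3 again, and letting $y_1\to y_0$ in both bounds, we obtain
$$P(t_\tau>\eta^{-y})\to\frac{2-y}{2-y_0}.$$
This is the stated uniform law.

On $\{t_\tau\le\eta^{-y}\}$ with $y<1$, we have $|B(t_\tau)|\le C_0\eta^{1-y}\to0$. On $\mathcal M_y\cap\{t_\tau\ge2\eta^{-y}\}$ with $y>\max\{1,y_0\}$, we have $t_{\tau-1}\ge\eta^{-y}$ for small $\eta$. The procedure did not stop at $\tau-1$, so
$$|B(t_\tau)|\ge\tfrac34c_0\eta t_{\tau-1}\ge\tfrac34c_0\eta^{1-y}\to\infty.$$
Thus Lemma 2 applies, with $\theta$ equal to the probability that the uniform variable exceeds one. This is $\min\{1,1/(2-y_0)\}=\min\{1,(1+\gamma)/2\}$.

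(c) By Lemma 1(iii), $1-\pi(\eta)\le P(\tau\le K)+C\sum_{k>K}t_k^{-1/2}$. If $\gamma>2$, the series converges. Letting $\eta\downarrow0$ and then $K\to\infty$ gives $\pi(\eta)\to1$.

Suppose $\gamma<2$, and choose $\gamma'\in(\gamma,2)$. By A3, $t_{k+1}-t_k=o(t_k^{1-1/\gamma'})$. Hence, for large $t$ and $L=\lfloor t^{1/\gamma'}\rfloor$, the interval $[2t,3t]$ contains schedule points $u_1<\dots<u_L$ with $u_j-u_i\ge(j-i)t/(2L)$. Let $Y$ count the indices $j$ with $|B(u_j)|\le c_0\eta t$. If $Y>0$, then $t_\tau\le3t$.

Put $\nu=L\eta\sqrt t$, and condition on the path of $B$ up to time $t$. Suppose that $|B(t)|\le A\sqrt t$ and $\eta\sqrt t\le1$. Bounds on the normal density give $EY\ge c_A\nu$ and
$$EY^2\le C\nu+C\sum_{i<j}\eta\sqrt t\,\frac{\eta t}{\sqrt{(j-i)t/L}}\le C(\nu+\nu^2).$$
If $\nu\ge1$, the Cauchy–Schwarz inequality shows that $Y>0$ with conditional probability at least some $p_A>0$.

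Choose $y$ with $(1/2+1/\gamma')^{-1}<y<1$, and apply this bound at $t=4^l\eta^{-y}$ for $l=1,\dots,J$. For fixed $J$ and small $\eta$, each of these times satisfies $\nu\ge1$ and $\eta\sqrt t\le1$. By Markov's inequality, at least half of them satisfy $|B(t)|\le A\sqrt t$, except with probability $2P(|B(1)|>A)$. Successive conditioning gives
$$P(t_\tau>3\cdot4^J\eta^{-y})\le2P(|B(1)|>A)+(1-p_A)^{J/2}.$$
Taking $A$ and then $J$ large shows that $t_\tau=O_P(\eta^{-y})$. Hence $|B(t_\tau)|\le C_0\eta t_\tau\to0$ in probability, and Lemma 2 applies with $\theta=0$. □

### 4.3. Resampling at a Fixed Value of $h$

Theorems 2 and 3 take the large-sample limit first. We now show that the collapse under resampling does not depend on that order of limits. We strengthen A1–A2 as follows.

**A4.** $X$ is convex, and $F$ has a minimizer $x^*$ interior to $X$. There is $\ell>0$ such that, w.p.1, $f(\cdot,\xi)$ is twice continuously differentiable with $\ell I\preceq\nabla^2f\preceq\ell^{-1}I$ and $|\nabla f|\le\ell^{-1}$ on $X$. For each $x\in X$, the vector $\nabla f(x,\xi)$ has a density bounded by $\ell^{-1}$.

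An example is $f(x,\xi)=|x-\xi|^2/2$ with $\xi$ uniform on $X=[-1,1]^d$.

We use the local limit theorem of Bobkov and Götze (2024, Theorem 1.1). Consider $b$ i.i.d. vectors in $\mathbb R^d$ with mean zero, identity covariance, density bounded by $M$, and third absolute moments bounded by $\beta_3$ in every direction. The density of their normalized sum is uniformly within $C^dM^2\beta_3/\sqrt b$ of the standard normal density.

**Theorem 4.** *Assume A4, standard candidates, schedule (3), and $k_f<\infty$. Fix $h>0$. Let $\delta=\max\{h',\sqrt{\epsilon'}\}\downarrow0$ with $\epsilon=O(\delta)$. Then*
$$P(T<\infty)\to1\qquad\text{and}\qquad P(T<\infty,\ \mu_T\le hs_T+\epsilon)\to0.$$

**Proof.** Constants here do not depend on $\delta$. Let $K=\lceil\delta^{-D-1}\rceil$. For $K/2\le k\le K$, the sample size $n_k$ is of order $\ln^2(1/\delta)$. We first show that $P(T>K)\to0$.

Fix a multiple $k$ of $k_f$ in this range, and condition on the candidates. Suppose that $|\hat x_k-x^*|\le A/\sqrt{n_k}$. In replication $i$, let $b=n_k/m$ and $v_i=\hat x_k-x^*_{k,i}$. Let $\bar g$ and $\hat\Sigma$ be the sample mean and covariance of the $b$ gradients $\nabla f(\hat x_k,\xi)$. Strong convexity, convexity, and Taylor's theorem give, respectively,
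$$|v_i|\le|\bar g|/\ell,\qquad G_{k,i}\le|\bar g||v_i|,\qquad s_{k,i}\ge(v_i^\top\hat\Sigma v_i)^{1/2}-C|v_i|^2.$$
Suppose that $\hat\Sigma\succeq c_1I$ and $|\bar g|\le c_2\delta$, where $c_2=\min\{\sqrt{c_1}/2,\sqrt\ell\}$. For small $\delta$, it follows that $G_{k,i}\le\min\{\delta s_{k,i},\delta^2\}\le h's_{k,i}+\epsilon'$. If this holds in every replication, then the stopping criterion holds.

We bound the probability of these two conditions from below. The gradients are bounded and have bounded densities, so the eigenvalues of their covariance matrix lie between fixed positive constants. Their mean is $\nabla F(\hat x_k)=O(A/\sqrt b)$. Since $b\to\infty$ and $\sqrt b\,\delta\to0$, the local limit theorem gives
$$P(|\bar g|\le c_2\delta)\ge c_A(\sqrt b\,\delta)^d.$$
Choose $c_1$ small. By Hoeffding's inequality, the sample covariance of the first $b-1$ gradients dominates $2c_1I$ except with probability $Ce^{-cb}$. When it does, $\hat\Sigma\succeq c_1I$. Given those $b-1$ gradients, the event $|\bar g|\le c_2\delta$ has probability at most $C(b\delta)^d$. Both conditions therefore hold with probability at least
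$$c_A(\sqrt b\,\delta)^d-Ce^{-cb}(b\delta)^d\ge c_A'\delta^d.$$

Given the candidates, the replications and the resampling iterations are independent. Strong convexity gives $|x_j^*-x^*|\le|\nabla\bar f_j(x^*)|/\ell$, so $E|\hat x_k-x^*|^2\le C/n_k$. Except with probability $C/A^2$, at least half of the resampling iterations in $[K/2,K]$ thus satisfy $|\hat x_k-x^*|\le A/\sqrt{n_k}$. Hence
$$P(T>K)\le C/A^2+\exp(-c_A''K\delta^D).$$
Letting $\delta\downarrow0$ and then $A\to\infty$ shows that $P(T>K)\to0$.

We next show that stopping by iteration $K$ rarely yields a correct CI. At every iteration, $G_{k,i}\ge\ell|v_i|^2/2$ and $s_{k,i}\le C|v_i|$. With $w^2=\frac1m\sum_i|v_i|^2$, stopping implies $\ell w^2/2\le C\delta w+\delta^2$, and so $w\le C\delta$. The CI therefore has width at most $C\delta$. If it covers, then $|\hat x_T-x^*|\le C\sqrt\delta$.

For small $\delta$, such a candidate is interior to $X$ and is a stationary point of its sampling problem. Thus $|\nabla\bar f_j(x^*)|\le C\sqrt\delta$ in the candidate stream for $j=\kappa n_T$. The density of $\nabla\bar f_j(x^*)$ is at most $j^d/\ell$. Summing over $j\le\kappa n_K$, we obtain
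$$P(T\le K,\ \mu_T\le hs_T+\epsilon)\le Cn_K^{d+1}\delta^{d/2}\to0.\qquad\square$$

## 5. Choosing Sample Sizes That Are Safe for Every Tolerance

The procedure can report a wrong CI at iteration $k$ only if $G_k+\Delta s_k<\mu_k$. Schedule (3) is designed to make the probabilities of these events summable when their tails are normal. This is the correct approximation for a fixed suboptimal candidate. We now find the correct tail for candidates that approach $x^*$ at rate $n_k^{-1/2}$.

For $z>0$ and $N$ standard normal in $\mathbb R^m$, define
$$\psi_m(z)=\sup_{a\in\mathbb R^m}P\Big(|N-a|<\sqrt{|a|^2+z^2}-z\Big).$$

**Theorem 5.** *Let $H$ and $\Sigma$ be positive definite $d\times d$ matrices, and let $u\in\mathbb R^d$. Let $Z_1,\dots,Z_m$ be i.i.d. $N(0,m\Omega)$, and put $V=(u-Z_i)_{i\le m}$. Then*
$$P\big(Q(V)+z\sigma(V)<\mu(u)\big)\le\psi_m(z)\le\Big(\frac m{ez^2}\Big)^{m/2}.\tag7$$
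*When $d=1$, the supremum of the left-hand side over $u$ equals $\psi_m(z)$. Moreover, $\liminf_{z\to\infty}z^m\psi_m(z)>0$.*

**Proof.** The event is empty if $u=0$, so let $u\ne0$. After a linear change of coordinates, $\Sigma=I$ and $Z_i=\sqrt m\,H^{-1}Y_i$, where the $Y_i$ are standard normal. Put $w=u/|u|$ and $\lambda=w^\top H^{-1}w$. Write $Y_i=N_iw+Y_i^\perp$ with $Y_i^\perp$ orthogonal to $w$, and condition on all the $Y_i^\perp$. Then $N=(N_1,\dots,N_m)$ is standard normal, and
$$V_i=V_i^0-\sqrt m\,N_iH^{-1}w,\qquad V_i^0=u-\sqrt m\,H^{-1}Y_i^\perp.$$
Let $a_i=w^\top V_i^0/(\sqrt m\,\lambda)$. Completing the square gives, for some $Q_0$ that does not depend on $N$,
$$Q(V)=Q_0+\tfrac\lambda2|N-a|^2.$$
Also,
$$\sigma(V)^2\ge\frac1m\sum_i(w^\top V_i)^2=\lambda^2|N-a|^2.$$
Because $u^\top Y_i^\perp=0$, we have $(V_i^0)^\top HV_i^0\ge u^\top Hu$. Evaluating $Q$ at $N=0$ then gives $Q_0+\frac\lambda2|a|^2\ge\mu(u)$. The event in (7) therefore implies
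$$|N-a|^2+2z|N-a|<|a|^2,$$
which is the event in the definition of $\psi_m$. This proves the first inequality. When $d=1$, every step is an equality, and $|a|=H|u|$ takes every positive value.

For the second inequality, let $a\neq0$ and $r=\sqrt{|a|^2+z^2}-z$, so that $|a|^2=r^2+2rz$. For $\theta>0$, the Chernoff bound is
$$P(|N-a|<r)\le(1+2\theta)^{-m/2}\exp\Big(\theta r^2-\frac{\theta|a|^2}{1+2\theta}\Big).$$
With $\theta=z/(2r)$ and $y=r/(r+z)$, the right-hand side equals $y^{m/2}e^{-yz^2/2}$. This is largest at $y=m/z^2$, which gives (7).

Finally, if $|a|=1$, then $r\sim1/(2z)$ as $z\to\infty$, and the ball has probability of order $z^{-m}$. □

**Corollary 1.** *Under the hypotheses of Theorem 1, for every $\eta>0$, every $k_f$, and every schedule,*
$$\pi(\eta)\ge1-\sum_{k\ge1}\psi_m(\sqrt{t_k})\ge1-\sum_{k\ge1}\Big(\frac m{et_k}\Big)^{m/2}.$$

**Proof.** On $\mathcal S_k\cap\mathcal C_k^c$ we have $Q(V_k)+\sqrt{t_k}\,\sigma(V_k)<\mu(U_k)$. Condition on $U_k$, apply (7), and sum over $k$. □

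The corollary requires neither A3 nor standard candidates, and its bound does not involve $d$, $H$, or $\Sigma$. It gives asymptotic coverage $1-\alpha$ when $t_k$ is a sufficiently large multiple of $k^\gamma$ with $\gamma>2/m$. By Theorem 2 with $d=1$, no exponent below $2/m$ can do so for all $\eta$ when resampling is used.

For A2RP, a simple choice that makes the last sum equal to $\alpha$ is
$$n_k\ge\frac4{e\alpha}\cdot\frac{2^{k-1}}{(h-h')^2}.\tag8$$
For $\alpha=0.1$, the leading constant is about $14.7$, compared with $c_p\approx8.1$ in the original experiments.

In the Gaussian limit with standard candidates, the faster growth does not increase the order of the sampling effort as $\eta\downarrow0$. Measure effort in units of $\Delta^{-2}$ assessment observations. Under (8), we have $t_\tau=O_P(\eta^{-2})$ by (4), and the total effort has the same bound. Under (3) with $k_f<\infty$, the proof of Theorem 2 shows that the total effort has order
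$$Kt_K\asymp\eta^{-D}\ln^{2-D}(1/\eta).$$
For A2RP we have $D\ge2$, so this is at least of order $\eta^{-2}$.

## 6. Application to the Newsvendor Problem

Let $f(x,\xi)=c_1x-c_2\min\{x,\xi\}$, with constants $0<c_1<c_2$ and a compact interval $X$. Suppose that the optimal order is interior to $X$ and that demand has a continuous, positive density near it. Then A1–A2 hold with $d=1$.

With schedule (3) and standard candidates, our results give the following limits of $\pi(\eta)$ as $\eta\downarrow0$.

- For SRP, the limit is $0$ whether or not the sample is ever replaced.
- For A2RP, the limit is $0$ for every finite $k_f$ and exactly $1/2$ for $k_f=\infty$.
- With three replications, the limit is $0$ for every finite $k_f$ and $1$ for $k_f=\infty$.

None of these limits depends on the nominal level. With A2RP and (8), by contrast, $\pi(\eta)\ge1-\alpha$ for all $\eta$ and $k_f$.

The same ordering appears in the experiments of Bayraksan and Morton (2011). On their problem GBD with $n_1=100$, the coverage of SRP falls from $0.78$ to $0.62$ as $k_f$ decreases from $100$ to $1$. At $k_f=25$, moving from SRP to A2RP raises coverage from $0.70$ to $0.94$. Their test problems have finitely many scenarios and do not satisfy A1, so this agreement is only qualitative.

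## 7. Conclusions

We have studied the coverage of a sequential sampling procedure as its stopping tolerance is tightened, for problems with a unique, interior, nondegenerate optimum. Our findings are as follows.

- With standard candidates and regular schedules, periodic resampling gives limiting coverage one exactly when the sample size grows faster than $k^{2/(dm)}$. With $\log^2k$ growth the limit is zero. Under A4, this collapse also occurs at fixed $h$.
- Under pure augmentation, the $\log^2k$ schedule gives limiting coverage $0$, $1/2$, or $1$ for $dm=1$, $dm=2$, or $dm\ge3$.
- For candidates at distance of order $n^{-1/2}$ from the optimum, the worst-case limiting tail of the studentized gap estimator is $\psi_m$. Sample sizes based on this tail are asymptotically valid for every tolerance ratio and resampling frequency.

Several questions remain. Theorem 3 concerns the Gaussian limit, assumes that observations stay in their replications, and leaves open the case $D=1$, $\gamma=2$. The guarantee in Corollary 1 is asymptotic. It would also be useful to treat linear programs with very many scenarios, whose objectives may look quadratic at moderate sample sizes and polyhedral at large ones.

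## References

Bayraksan, G., D. P. Morton. 2006. Assessing solution quality in stochastic programs. *Math. Programming* 108 495–514.

Bayraksan, G., D. P. Morton. 2011. A sequential sampling procedure for stochastic programming. *Oper. Res.* 59 898–913.

Bayraksan, G., P. Pierre-Louis. 2012. Fixed-width sequential stopping rules for a class of stochastic programs. *SIAM J. Optim.* 22 1518–1548.

Blanchet, J., P. W. Glynn, W. Yang. 2026. Extending subsampling to sequential stopping. arXiv:2609.00717.

Bobkov, S. G., F. Götze. 2024. Berry–Esseen bounds in local limit theorems. arXiv:2407.20744.

Chow, Y. S., H. Robbins. 1965. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.* 36 457–462.

Dong, J., P. W. Glynn. 2019a. A new approach to sequential stopping for stochastic simulation. Working paper.

Dong, J., P. W. Glynn. 2019b. The asymptotic validity of sequential stopping rules for confidence interval construction using standardized time series. *Proc. 2019 Winter Simulation Conf.*

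Dvoretzky, A., P. Erdős. 1951. Some problems on random walk in space. *Proc. Second Berkeley Sympos. Math. Statist. Probab.* 353–367.

Glynn, P. W., W. Whitt. 1992. The asymptotic validity of sequential stopping rules for stochastic simulations. *Ann. Appl. Probab.* 2 180–198.

Lam, H., H. Qian. 2018. Bounding optimality gap in stochastic optimization via bagging: Statistical efficiency and stability. arXiv:1810.02905.

Mak, W. K., D. P. Morton, R. K. Wood. 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24 47–56.

Morton, D. P. 1998. Stopping rules for a class of sampling-based stochastic programming algorithms. *Oper. Res.* 46 710–718.

Park, J., R. Stockbridge, G. Bayraksan. 2021. Variance reduction for sequential sampling in stochastic programming. *Ann. Oper. Res.* 300 171–204.

Pasupathy, R., Y. Song. 2021. Adaptive sequential sample average approximation for solving two-stage stochastic linear programs. *SIAM J. Optim.* 31 1017–1048.

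Spitzer, F. 1958. Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87 187–197.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press, Cambridge, UK.
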